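# When Is the Latent Feature Lasso Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Feature Lasso (Yen et al., 2017) is a convex relaxation for factoring a data matrix into a binary incidence matrix and $K$ real features. Its recovery guarantee assumes that its own output has full row rank. We determine when the relaxation returns the true factors from noiseless data. Suppose each feature is present independently with probability $p$, and the features are incoherent and well conditioned, with normalized Gram matrix $G$. Then $O(K\log K)$ samples suffice if
$$1-1/\sqrt2<p<1/\sqrt2\qquad\text{and}\qquad \|G\|<2\pi p(1-p).$$
Both thresholds are sharp. Beyond either one, exponentially many samples can be necessary, although the model stays identifiable. We find the exact exponent when $p$ is outside the window, and also when $p=1/2$. The main tool is a sharp Khintchine inequality for biased bits and Gaussians.

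## 1. Introduction

A latent feature model (LFM) describes each observation as the sum of a subset of $K$ unknown vectors (Griffiths & Ghahramani, 2005). Since the subsets are also unknown, fitting the model is a combinatorial problem. In the noiseless case, (Slawski et al., 2013) solve it in time exponential in $K$. The semidefinite method of (Kueng & Tropp, 2019) takes polynomial time under Schur independence, a condition that needs order $K^2$ samples. A recent spectral method uses the parallelotope formed by the latent patterns (CRYSTAL, 2026).

The Latent Feature Lasso (Yen et al., 2017) instead replaces the number of features by an atomic norm (Chandrasekaran et al., 2012), of the kind also known as a decomposition norm (Bach et al., 2008). Its risk bound has sample complexity nearly linear in $K$. Parameter recovery is less well understood. Theorem 5 of (Yen et al., 2017) assumes identifiability, and also assumes that the estimated features are linearly independent. The second assumption concerns the output. To our knowledge, no condition on the data was known to imply it.

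The underlying question is whether, and after how many samples, the true factorization becomes the cheapest one. It turns out to be a question about the degree-one Fourier weight of Boolean functions. For unbiased bits, this weight is largest for a single coordinate, and is at most about $2/\pi$ when all influences are small (König et al., 1999; Khot et al., 2007; Yu, 2026). For biased bits, there are structure theorems for nearly linear functions (Nayar, 2013; Jendrej et al., 2015), and disjunctions are known to appear when $p$ is small (Filmus, 2016). We need the exact range of $p$ in which a single coordinate remains extremal, with a sharp allowance for a Gaussian input. Those results do not provide it.

In this work, we prove that inequality and use it to locate the boundary between near-linear and exponential sample complexity for incoherent features. We then compute the exponential rate in two regimes. The necessary conditions hold without incoherence. All results concern the exact minimizer of the convex program, and we make no claim about running time.

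## 2. Problem Setup

We observe $X=ZW$, where $Z\in\{0,1\}^{N\times K}$, $K\ge2$, and $W\in\mathbb R^{K\times D}$ has linearly independent rows $w_k$. Write $Z_i$ for a row of $Z$ and $Z_{:,k}$ for a column. Let $U$ have rows $u_k=w_k/\|w_k\|$, and let $G=UU^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. The *coherence* is
$$\mu:=\max_k\Big(\sum_{l\ne k}G_{kl}^2\Big)^{1/2}.$$

The noiseless Latent Feature Lasso (Yen et al., 2017, Eq. 21) minimizes $\sum_f c_f$ over $c\ge0$ and vectors $W_f$, subject to $X=\sum_f\sqrt{c_f}\,fW_f^T$ and $\sum_f\|W_f\|^2\le R$. Here $f$ ranges over $\{0,1\}^N\setminus\{0\}$. Put $y_f=\sqrt{c_f}W_f$. Cauchy–Schwarz gives $(\sum_f\|y_f\|)^2\le R\sum_fc_f$, and equality is attained with $c_f\propto\|y_f\|$. So for every $R>0$ the estimator is equivalent to
$$\Omega(X):=\min\Big\{\sum_f\|y_f\|\;:\;X=\sum_f fy_f^T\Big\}.\tag{1}$$
Geometrically, (1) finds the zonotope $\sum_f[0,y_f]$ of least total generator length that contains the data.

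We call the relaxation *exact* if the columns of $Z$ are distinct and nonzero, and the planted decomposition $\sum_kZ_{:,k}w_k^T$ is the only minimizer of (1).

Unless stated otherwise, probabilities refer to i.i.d. Bernoulli$(p)$ entries of $Z$, with $p\in(0,1)$ fixed. Let $N^*$ be the least $N$ at which the relaxation is exact with probability at least $1/2$. We write
$$q=1-p,\qquad \bar p=\min(p,q),\qquad p_*=1-1/\sqrt2\approx0.293.$$
The divergence between Bernoulli laws is denoted $\mathrm{KL}(\cdot\|\cdot)$, and $g$ is a standard Gaussian variable or vector.

## 3. Dual Certificates

A *certificate* is a family $a_1,\dots,a_N\in\mathbb R^D$ such that
$$\sum_iZ_{ik}a_i=u_k\ \text{ for all }k,\qquad \Big\|\sum_if_ia_i\Big\|\le1\ \text{ for all }f\in\{0,1\}^N.\tag{2}$$
The second condition is equivalent to $\sum_i\langle a_i,v\rangle_+\le\|v\|$ for all $v$.

**Lemma 1.** *If the planted decomposition has cost $\Omega(X)$, a certificate exists. Conversely, suppose a certificate has $\sum_ia_i=0$, and the norm in (2) equals $1$ only at the columns of $Z$ and their complements. Then the relaxation is exact.*

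With enough data the relaxation always succeeds.

**Theorem 1.** *Adding rows to $Z$ preserves exactness. If all $2^K$ patterns occur as rows, the relaxation is exact.*

To see how many rows are needed, let $z$ be a random row and put $\xi_k=(z_k-p)/(pq)$. A natural population certificate is $a(z)=U^T\xi$. For orthogonal features, it is feasible precisely when $\|E[f(z)\xi]\|\le1$ for every Boolean function $f$. For correlated features, the leading eigenvectors of $G$ contribute an approximately Gaussian term. The next theorem handles both.

**Theorem 2.** *Let $Y_1,\dots,Y_n$ be independent and centered. Suppose each is Gaussian, or takes two values with probabilities in $[p_*,1-p_*]$. Then*
$$E\Big|\sum_kY_k\Big|\le\Big(\sum_k(E|Y_k|)^2\Big)^{1/2}.\tag{3}$$
*The interval cannot be enlarged.*

Equality holds for one summand, for Gaussian summands, and for two i.i.d. two-point summands with probability $p_*$. The first case corresponds to the true features. The other two produce the two thresholds.

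## 4. Analysis

### 4.1. Recovery from Near-Linear Samples

**Theorem 3.** *Let $p_*<p<1-p_*$, $1\le\lambda<2\pi pq$ and $\kappa>0$. There are $\mu_0,C>0$, depending only on $p,\lambda,\kappa$, with the following property. If $\kappa I\preceq G\preceq\lambda I$ and $\mu\le\mu_0$, the relaxation is exact with probability at least*
$$1-2^{-\lfloor N/(CK\log K)\rfloor}.$$

The bound does not depend on $D$ or on the lengths $\|w_k\|$. The constants come from a compactness argument and are not explicit.

### 4.2. Obstructions to Recovery

The following necessary conditions are deterministic.

**Theorem 4.** *Suppose the planted decomposition has cost $\Omega(X)$.*

1. *Let $\bar\rho$ be the mean off-diagonal entry of $G$. Some row of $Z$ has at least $\big(1-\sqrt{(1+\bar\rho)/2}\big)(K-1)$ ones, and some row has at least that many zeros.*
2. *Every $J\succeq0$ satisfies $\operatorname{tr}(JG)\le2\pi\max_iZ_i^TJZ_i$.*

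Thus a large set of orthogonal features cannot be recovered until a single observation contains about 29% of them. Part 2 uses the Gaussian averaging behind the little Grothendieck inequality, whose constant also appears in (Nesterov, 1997).

Define $\psi(t)=\frac12(t-1-\log t)$ for $t>1$, and $\psi(t)=0$ for $t\le1$.

**Theorem 5.** *Let $P_N$ be the probability that the planted decomposition has cost $\Omega(X)$.*

1. *If $\bar p<p_*$ and $\lambda_1\le\lambda$, then $P_N\le CN\exp(-K\,\mathrm{KL}(p_*\|\bar p))$.*
2. *If $\lambda_r\ge\lambda>2\pi pq$, then $P_N\le CNe^{-cr}$.*
3. *If $p=1/2$, then $P_N\le N\exp\big(-\sum_{j\ge2}\psi(2\lambda_j/\pi)\big)$.*

*The constants $c,C>0$ depend only on $p$ and $\lambda$.*

### 4.3. Exact Exponents

For incoherent features, the rates in parts 1 and 3 are attained.

**Theorem 6.** *Let $K\to\infty$, with the spectrum of $G$ in a fixed compact subset of $(0,\infty)$ and $\mu^2\log K\to0$.*

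1. *If $\bar p\le p_*$, then $\log N^*=K\,\mathrm{KL}(p_*\|\bar p)+o(K)$.*
2. *If $p=1/2$, then for every $\epsilon>0$ there is $C_\epsilon$ such that, for large $K$,*
$$\Big|\log N^*-\sum_j\psi(2\lambda_j/\pi)\Big|\le\epsilon\|G-I\|_F^2+C_\epsilon\log K.$$

### 4.4. Identifiability

These failures are not caused by a lack of identifiability, as the Schur independence idea of (Kueng & Tropp, 2019) shows. A nonzero multilinear polynomial of degree at most two is nonzero at $z$ with probability at least $\bar p^2$. So each new row reduces the space of such polynomials vanishing on the sample with at least that probability, until the space is trivial. With high probability this takes $O(K^2)$ rows.

At that point $Z$ has rank $K$. If $Zx$ is binary, then $\langle x,z\rangle^2=\langle x,z\rangle$ on the whole cube, so $x$ is zero or a coordinate vector. This is the identifiability condition of (Yen et al., 2017). In the exponential regimes, their rank assumption therefore fails for every solution, with high probability, from order $K^2$ samples up to exponentially many.

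## 5. Examples

**Rare features.** For orthogonal features and $p=0.1$, Theorem 6 gives $N^*=e^{(0.144\ldots+o(1))K}$. For $p=0.3$, Theorem 3 gives $N^*=O(K\log K)$.

**Grouped features.** Take $r$ mutually orthogonal groups of $m$ features, with correlation $(\lambda-1)/(m-1)$ inside each group, where $1<\lambda<m$. Then $\lambda$ is the top eigenvalue, with multiplicity $r$, and $\mu^2=(\lambda-1)^2/(m-1)$.

Fix $p\in(p_*,1-p_*)$, $\lambda$, and a large $m$. Then $N^*=O(K\log K)$ if $\lambda<2\pi pq$, and $N^*\ge e^{cK}$ for large $K$ if $\lambda>2\pi pq$. So no choice of $\mu_0$ improves the threshold in Theorem 3. If instead $p=1/2$, $\lambda>\pi/2$ and $m,r\gg\log K$, then $\log N^*\sim r\,\psi(2\lambda/\pi)$.

**Gaussian features.** Let $W$ have i.i.d. standard Gaussian entries, with $p=1/2$ and $K/D\to\alpha\in(0,1)$. The spectrum of $G$ follows the Marchenko–Pastur law, and its extremes tend to $(1\pm\sqrt\alpha)^2$. Since $\mu\le\|G-I\|$, small $\alpha$ gives $N^*=O(K\log K)$. If $\alpha>(\sqrt{\pi/2}-1)^2$, that is, $D/K<15.58\ldots$, then $N^*$ is exponential in $K$. We do not determine whether this constant is the exact threshold for this ensemble, whose coherence does not vanish.

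## 6. Appendix

Certificates can be taken in the span of the features, so we assume $D=K$ when constructing them.

### 6.1. Proof of Lemma 1

Let $A$ have rows $a_i$. The norm dual to $\Omega$ is $\max_f\|A^Tf\|$. Suppose $\Omega(X)=\sum_k\|w_k\|$, and choose $A$ of dual norm at most $1$ with $\langle A,X\rangle=\Omega(X)$. Since $\langle A,X\rangle=\sum_k\langle A^TZ_{:,k},w_k\rangle$, we must have $A^TZ_{:,k}=u_k$.

Conversely, given a certificate, every decomposition satisfies
$$\sum_k\|w_k\|=\langle A,X\rangle=\sum_f\langle A^Tf,y_f\rangle\le\sum_f\|y_f\|.$$
The $2K$ columns and complements are distinct and nonzero, because $A^T$ maps them to $\pm u_k$. Equality forces the decomposition to be $\sum_k\big(\alpha_kZ_{:,k}-\beta_k(\mathbf 1-Z_{:,k})\big)u_k^T$ with $\alpha,\beta\ge0$. Linear independence of the $u_k$ gives $\beta_k=0$ and $\alpha_k=\|w_k\|$. □

### 6.2. Proof of Theorem 1

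Take a decomposition of the enlarged matrix with cost at most $\sum_k\|w_k\|$. Restrict it to the old rows and merge equal atoms. The result must be the planted decomposition, and no cost can have been lost. So each atom $f$ in use restricts to some column $k$, and $y_f=\theta_fw_k$, where the $\theta_f>0$ sum to $1$ for each $k$. By linear independence, the enlarged column $Z_{:,k}$ is the corresponding convex combination of atoms. Binary vectors are extreme points of the cube, so these atoms all equal $Z_{:,k}$.

For the second claim, we may assume each pattern occurs once. Let $C_z$ be the cone of $x$ with $1\{\langle u_k,x\rangle>0\}=z_k$ for all $k$, and set $a_z=\sqrt{2\pi}\,E[g1_{C_z}(g)]$. Then $\sum_za_z=0$ and $\sum_zz_ka_z=u_k$.

Every set $S$ satisfies $\sqrt{2\pi}\|E[g1_S(g)]\|\le1$, with equality only if $S$ is almost everywhere a half-space through the origin. If such a half-space is a union of the cones, its boundary is one of the hyperplanes $u_k^\perp$. Lemma 1 applies. □

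### 6.3. Proof of Theorem 2

Let $z_k\sim\text{Bernoulli}(p_k)$ and $g$ be independent. Put $\xi_k=(z_k-p_k)/(p_k(1-p_k))$ and $\xi_0=\sqrt{2\pi}g$, so that $E|\xi_k|=2$ for all $k\ge0$. For a function $f(z,g)$, let $d_k(f)=E[f\xi_k]$. For $k\ge1$ this is $E[f\mid z_k=1]-E[f\mid z_k=0]$.

Gaussian summands can be merged, and $E\langle x,\xi\rangle_+=\max_f\langle x,d(f)\rangle$ over $\{0,1\}$-valued $f$. So (3) is equivalent to
$$\|d(f)\|\le1\quad\text{for all }\{0,1\}\text{-valued }f.\tag{4}$$
If $p_1=p_2=p<p_*$, the function $z_1\vee z_2$ has $\|d\|^2=2q^2>1$. This proves sharpness.

The vector $d(f)$ is affine in each $p_k$. By convexity, and after flipping bits, we may assume that all $p_k$ equal $p=p_*$. With $\omega=pq=0.20710\ldots$, we then have
$$q^2=\tfrac12,\qquad q-p=2\omega,\qquad \operatorname{Var}(f)/\omega\le1/(4\omega)=1+\omega.\tag{5}$$

Suppose $\|d\|>1$. Replacing $f$ by $1\{\langle d,\xi\rangle>0\}$ does not decrease $\|d\|$. So we may assume that $f$ is monotone in each bit, in one direction or the other, and nondecreasing in $g$. Put $s=d_0\in[0,1]$.

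**Step 1: $s^2<0.126$.** The function $1\{g>t\}$ has $d_0=e^{-t^2/2}$. Its variance is $V(d_0)/4$, where
$$V(e^{-t^2/2})=1-(2\Phi(t)-1)^2,\qquad\text{equivalently}\qquad V(s)=\frac4\pi\int_0^1\frac{s^{1+u^2}}{1+u^2}\,du.$$
Here $\Phi$ is the normal distribution function, and this classical identity follows by differentiation. It shows that $V$ is convex and that $V'(s)/s$ decreases. Jensen's inequality gives Pólya's bound $V(s)\ge s^{4/\pi}$, so $V(s)\ge s^{4/3}$.

Conditioning on $z$, and using Bessel's and Jensen's inequalities, we get
$$\tfrac14\ge\operatorname{Var}f\ge\omega(\|d\|^2-s^2)+V(s)/4.$$
Hence $V(s)-4\omega s^2<1-4\omega<0.1716$. As a function of $s$, the left side increases and then decreases. It equals $1-4\omega$ at $s=1$. At $s=e^{-1.44^2/2}$ we have $s^2=0.12573\ldots$ and $V(s)=0.27727\ldots$, so it exceeds $0.173$. The claim follows.

**Step 2: no $j\ge1$ has $|d_j|\in[p,q]$.** Let $f_1,f_0$ be the restrictions to $z_j=1,0$, and put $\bar f=pf_1+qf_0$. By monotonicity,
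$$\operatorname{Var}f=\omega|d_j|+\operatorname{Var}\bar f.$$
Put $s_b=d_0(f_b)$, so that $ps_1+qs_0=s$. Given the other bits, $f_0$ and $f_1$ are nondecreasing in $g$, hence nonnegatively correlated. With Hölder's inequality this gives
$$4E\operatorname{Var}(\bar f\mid z)\ge p^2s_1^{4/3}+q^2s_0^{4/3}\ge s^{4/3}(p^{-2}+q^{-2})^{-1/3}\ge4\omega s^2.$$
The last step uses $s^2<0.128<(4\omega)^{-3}(p^{-2}+q^{-2})^{-1}$. Thus $\operatorname{Var}\bar f\ge\omega\sum_{k\ne j}d_k^2$, with $k=0$ included. By (5),
$$1+\omega\ge\|d\|^2+|d_j|(1-|d_j|).$$
If $|d_j|\in[p,q]$, the last term is at least $\omega$, a contradiction.

**Step 3: a lattice estimate.** Let $h(z,g)$ have $|d_0(h)|=s$, and let $\ell$ be its projection onto affine functions. Suppose $h/t$ is an integer outside an event of probability $\beta$. Outside that event,
$$1-\cos(2\pi\ell/t)\le2\pi^2(h-\ell)^2/t^2.$$
Also $\operatorname{Var}(\ell)/\omega=\|d(h)\|^2-(1-\frac1{2\pi\omega})s^2\ge\|d(h)\|^2-0.0292$. Therefore
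$$\frac{\operatorname{Var}h}{\omega}\ge\|d(h)\|^2-0.0292+\frac{t^2}{2\pi^2\omega}(1-\Pi-2\beta),\tag{6}$$
where $1/(2\pi^2\omega)=0.24461\ldots$ and
$$\Pi=|Ee^{2\pi i\ell/t}|=e^{-\pi s^2/t^2}\prod_{k\ge1}\big(1-4\omega\sin^2(\pi d_k(h)/t)\big)^{1/2}.$$
A related use of characteristic functions and lattice distance to bound influences appears in (Bernoulli Sums, 2026).

**Step 4: some $j\ge1$ has $|d_j|>q$.** Otherwise $|d_k|<p$ for all $k\ge1$. For $|u|\le p$,
$$4\omega\sin^2\pi u\ge8.17u^2(1-1.65u^2)^2\ge\frac{7u^2}{1+3.5u^2}\ge1-e^{-7u^2}.$$
Apply (6) with $h=f$, $t=1$ and $\beta=0$. We have $\Pi\le\exp(-3.5(1-s^2)-\pi s^2)<0.032$, so
$$1+\omega\ge1-0.0292+0.2446\cdot0.968>1.2075.$$
This is false.

**Step 5: the remaining case.** Replacing $f$ by $1-f$ if necessary, write $d_j=1-\epsilon$ with $0\le\epsilon<p$. The events $A=\{f_0=1\}$ and $B=\{f_1=0\}$ are disjoint, with total probability $\epsilon$. Put $\beta=P(B)$ and
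$$h=\bar f-p=q1_A-p1_B.$$
Then $d_k(h)=d_k$ for $k\ne j$, and
$$R^2:=\|d(h)\|^2>\epsilon(2-\epsilon).\tag{7}$$

First suppose $\epsilon\le0.1$. Each $\xi_k$ has variance at most $2\pi$ and kurtosis at most $3$. So $T=\langle d(h),\xi\rangle/R$ has $ET^4\le12\pi^2$. Hölder's inequality gives $R=E[hT]\le q\epsilon^{3/4}(12\pi^2)^{1/4}$. Thus $R^2\le\sqrt3\pi\epsilon^{3/2}\le1.73\epsilon$, contradicting (7).

Now suppose $\epsilon>0.1$, so that $R^2>0.19$. For $k\ne0,j$ we have $|d_k|\le q\epsilon/p<q$, hence $|d_k|<p$ by Step 2. Concavity gives $|\sin\pi u|\ge2.3|u|$ for $|u|\le p/q$. With $t=q$ we obtain $\Pi\le e^{-4.38R^2}<0.44$, and (6) becomes
$$\operatorname{Var}(h)/\omega\ge R^2-0.0292+0.068-0.245\beta.$$
On the other hand, direct calculation gives $\operatorname{Var}h=q^2\epsilon(1-\epsilon)-2q(p-\epsilon)\beta-\beta^2$. Hence
$$\operatorname{Var}(h)/\omega\le\epsilon(2-\epsilon)+\sqrt2\,\epsilon(p-\epsilon)-\beta^2/\omega.$$
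We have $\sqrt2\epsilon(p-\epsilon)<0.0304$ and $0.245\beta-\beta^2/\omega<0.0032$. Combining the two bounds,
$$R^2-\epsilon(2-\epsilon)<0.0304+0.0032+0.0292-0.068<0.$$
This contradicts (7). □

### 6.4. Proof of Theorem 3

We first pass from a population certificate to a sample certificate by a least-squares correction, a device familiar from sparse recovery (Fuchs, 2004). A random vector is *$L$-subgaussian* if its marginals along unit vectors have $\psi_2$-norm at most $L$.

We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For $n$ i.i.d. such vectors in $\mathbb R^m$, put $\theta=(\sqrt m+t)/\sqrt n$. With probability at least $1-2e^{-t^2}$, the empirical second-moment matrix is within $C_L\max(\theta,\theta^2)$ of its mean in operator norm.

**Lemma 2.** *For each $L\ge1$ there is $\rho\in(0,1/2)$, and then for each $\gamma>0$ there is $C$, such that the following holds. Let $z$ have any law on $\{0,1\}^K$ with $\operatorname{Cov}z\succeq I/L$. Let $z-Ez$ and $a=a(z)$ be $L$-subgaussian. Assume:*

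- *(P1) $Ea=0$ and $E[za^T]=U$.*
- *(P2) With probability at least $1-\delta$, we have $\frac12\le(2z_k-1)\langle a,u_k\rangle\le L$ for all $k$.*
- *(P3) $E\langle a,v\rangle_+\le1-\gamma$ for all unit $v$ with $\|Uv\|_\infty\le1-\rho$.*

*Then $N=\lceil CK\log K\rceil$ independent rows with this law give exactness with probability at least $0.9-N\delta$.*

*Proof.* Constants $c_1,C_1$ depend only on $L$ and may change from line to line. Put $\eta=\sqrt{K/N}$, which is small when $C$ is large. Let $\tilde z_i=(1,Z_i-Ez)$, and define
$$H=\frac1N\sum_i\tilde z_i\tilde z_i^T,\qquad\Delta=\frac1N\sum_i\tilde z_ia(Z_i)^T-E[\tilde za^T],\qquad\hat a_i=a(Z_i)-\Delta^TH^{-1}\tilde z_i.$$
Then $\sum_i\hat a_i=0$ and $\frac1N\sum_iZ_{ik}\hat a_i=u_k$. Put $h(v)=\frac1N\sum_i\langle\hat a_i,v\rangle_+$, which is an even function.

With probability at least $0.95$, we have $\|H-EH\|+\|\Delta\|\le C_1\eta$, and for all unit $v$ and nonempty $I\subseteq[N]$,
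$$|h(v)-E\langle a,v\rangle_+|\le C_1\eta,\qquad\sum_{i\in I}\langle\hat a_i,v\rangle^2\le C_1\Big(K+|I|\log\frac{eN}{|I|}\Big).\tag{8}$$
The matrix estimates follow from the cited bound applied to $(\tilde z,a)$. With $a(Z_i)$ in place of $\hat a_i$, the first part of (8) follows from symmetrization, contraction and Markov's inequality. The second follows from the cited bound and a union bound over $I$. Both pass to $\hat a_i$, because $\frac1N\sum_i\langle\hat a_i-a(Z_i),v\rangle^2\le C_1\eta^2$.

Next we control the signs. Work on the above event, and suppose all rows satisfy (P2). Let $H_i,\Delta_i$ omit the $i$-th summand. The Sherman–Morrison formula gives
$$|\langle\hat a_i-a(Z_i),u_k\rangle|\le|\tilde z_i^TH_i^{-1}\Delta_iu_k|+C_1\eta^2.$$
The vector $H_i^{-1}\Delta_iu_k$ is independent of $\tilde z_i$, and has norm at most $C_1\eta$ on our event. So, after discarding probability at most $2NKe^{-c_1N/K}\le0.05$,
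$$(2Z_{ik}-1)\langle\hat a_i,u_k\rangle\ge1/4\quad\text{for all }i,k.\tag{9}$$

We claim that $h(v)<1$ for all unit $v\notin\{\pm u_k\}$. If $\|Uv\|_\infty\le1-\rho$, this follows from (P3) and (8). Otherwise, up to sign, $v=\cos\theta\,u_k+\sin\theta\,v'$, where $v'\perp u_k$ is a unit vector, $\sin\theta>0$ and $\cos\theta>1-\rho$.

Put $t_i=\langle\hat a_i,v'\rangle$ and $M=\frac14\cot\theta$. By (9), the signs of $\langle\hat a_i,v\rangle$ and $\langle\hat a_i,u_k\rangle$ can be opposite only on $I=\{i:|t_i|>M\}$. When they are opposite, $|\langle\hat a_i,v\rangle|\le t_i^2\sin\theta/M$. Hence
$$h(v)\le\cos\theta+\frac{4\sin^2\theta}{\cos\theta}\cdot\frac1N\sum_{i\in I}t_i^2.$$
Using (8) twice gives $|I|\le C_1N/M^2$, and then $\frac1N\sum_It_i^2\le C_1(\eta^2+M^{-2}\log M)$. This is at most $1/20$ when $\rho$ and $\eta$ are small in terms of $L$. So $h(v)\le\cos\theta+0.4\sin^2\theta<1$.

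Finally, by (9), $h(\pm u_k)=1$, and the only binary vectors attaining these values are $Z_{:,k}$ and its complement. Lemma 1 applies to the vectors $\hat a_i/N$. □

The next two lemmas supply (P3). From here on, $\xi$ has i.i.d. coordinates $(z_k-p)/(pq)$ and no Gaussian coordinate.

**Lemma 3.** *Fix $p_*<p<1-p_*$, $1\le\lambda<2\pi pq$ and $\rho>0$. There is $\gamma>0$, independent of $K$, with the following property. Let $S=\langle x,\xi\rangle+\sigma g$, with $g$ independent of $\xi$ and $\|x\|_\infty\le1-\rho$. If*
$$(\lambda-1)\|x_I\|^2+pq\,ES^2\le\lambda+\gamma\quad\text{whenever }|I|\le1/\gamma,$$
*then $ES_+\le1-\gamma$.*

*Proof.* Take counterexamples $S_n$ with $\gamma_n\to0$, and sort their coefficients by decreasing magnitude. Along a subsequence, the coefficients converge coordinatewise to some $x\in\ell_2$, and $pq\,ES_n^2\to\|x\|^2+\tau^2$ for some $\tau\ge0$. The hypothesis gives $\|x\|^2+\tau^2/\lambda\le1$.

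Split $S_n$ at an index that tends to infinity slowly. The head converges in $L^2$, and the central limit theorem applies to the tail. So $S_n$ converges in law to $S=\langle x,\xi\rangle+\tau g/\sqrt{pq}$. Uniform integrability gives $ES_+\ge1$. Theorem 2 extends to $\ell_2$ by continuity, and yields
$$1\le\|x\|^2+\tau^2/(2\pi pq).$$
Since $\lambda<2\pi pq$, we conclude that $\tau=0$ and $\|x\|=ES_+=1$. By (4), the function $f=1\{S>0\}$ has $d(f)=x$.

Now vary the first $m$ biases over $[p_*,1-p_*]^m$, keeping $f$ fixed. The vector $d(f)$ is multi-affine in them, stays in the unit ball, and has norm $1$ at an interior point. By strict convexity it is constant. Its first $m$ coordinates form the gradient of the multilinear polynomial $E[f\mid z_1,\dots,z_m]$, so that polynomial is affine.

Letting $m\to\infty$ gives $f=Ef+\sum_kx_k(z_k-p)$. Since $f$ is Boolean, each $x_k\in\{0,\pm1\}$. This contradicts $\|x\|=1$ and $\|x\|_\infty\le1-\rho$. □

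**Lemma 4.** *Let $\lambda\ge1$. Suppose $VV^T\preceq\lambda I$, and the rows of $VV^T-I$ have norm at most $\mu$. For a unit vector $v$, $x=Vv$, and any index set $I$,*
$$(\lambda-1)\|x_I\|^2+\|x\|^2\le\lambda+3\lambda^2\mu\sqrt{|I|}.$$

*Proof.* Put $y=x_I+x_{I^c}/\lambda$. Since $\|VV^Tx_I-x_I\|\le\mu\sqrt{\lambda|I|}$, expanding the square gives $\|V^Ty\|^2\le\langle x,y\rangle+3\lambda\mu\sqrt{|I|}$. Substitute this into
$$0\le\|v-V^Ty\|^2=1-2\langle x,y\rangle+\|V^Ty\|^2$$
and multiply by $\lambda$. □

*Proof of Theorem 3.* The field $U^T\xi$ may violate (P2), so we clip it while preserving (P1).

Write $z_k=1\{g_k>t\}$ for the appropriate $t$, and put $\tilde g=g/\Phi'(t)$. Then $E[\tilde g\mid z]=\xi$. Let $\Theta(u)=\operatorname{sign}(u)(|u|-\frac12)_+$ act coordinatewise. For matrices $M$ with $\|M-(G-I)\|\le\mu_0$, define
$$r_M(z)=E[\Theta(M\tilde g)\mid z].$$
This vector is centered, and the rows of $M$ have norm at most $2\mu_0$. For unit $w$ and small $\mu_0$, Jensen's inequality and the Gaussian Poincaré inequality give
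$$E\langle w,r_M\rangle^2\le C\max_kP\big(|(M\tilde g)_k|>\tfrac12\big)\le Ce^{-c/\mu_0^2}\le\mu_0^2.$$
Thus the continuous map $M\mapsto G-I+E[r_Mz^T]$ sends this ball of matrices into itself. By Brouwer's theorem it has a fixed point $M$. Set
$$b=\xi+M\xi-r_M,\qquad a=U^{-1}b.$$

Since $E[\xi z^T]=I$, we have $Eb=0$ and $E[bz^T]=G$. This gives (P1).

The entries of $b-\xi=E[M\tilde g-\Theta(M\tilde g)\mid z]$ are bounded by $1/2$, and $(2z_k-1)\xi_k\ge1$. This gives (P2) with $\delta=0$.

By Gaussian concentration and Jensen's inequality, $a$ is subgaussian. We can therefore choose $L$, and hence $\rho$, in terms of $p,\lambda,\kappa$ alone.

Take $\gamma$ from Lemma 3. For small $\mu_0$, Lemma 4 with $V=U$ verifies the hypothesis of Lemma 3 for $S=\langle Uv,\xi\rangle$. Moreover $E|\langle a,v\rangle-S|\le C\mu_0$. So (P3) holds with $\gamma/2$ once $\mu_0$ is small enough.

Apply Lemma 2 to disjoint blocks of rows. By Theorem 1, one successful block suffices. □

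### 6.5. Proof of Theorem 4

Take a certificate and put $b_{ik}=\langle a_i,u_k\rangle$. We have $\sum_iZ_{ik}b_{ik}=1\ge\sum_i(b_{ik})_+$. So $b_{ik}\ge0$ when $Z_{ik}=1$, and $b_{ik}\le0$ otherwise. Also $\sum_i(b_{ik})_+=1$ and $\sum_i(b_{ik})_-\le1$. For $l\ne k$, it follows that
$$\sum_i(Z_{ik}\vee Z_{il})b_{ik}=1-\sum_i(b_{ik})_-Z_{il},\qquad\sum_i(Z_{ik}\wedge Z_{il})b_{ik}=1-\sum_i(b_{ik})_+(1-Z_{il}).$$
Average over ordered pairs $(k,l)$. By (2) and the symmetry of $\vee$ and $\wedge$, each left side averages to at most
$$\operatorname{avg}\tfrac12\|u_k+u_l\|\le\sqrt{(1+\bar\rho)/2}.$$
The right sides average to at least $1-m/(K-1)$, where $m$ is the largest number of ones, respectively zeros, in a row. This proves part 1.

For part 2, every matrix $B$ satisfies
$$\sum_i\|Ba_i\|=\sqrt{2\pi}\,E\sum_i\langle a_i,B^Tg\rangle_+\le\sqrt{2\pi}\|B\|_F.$$
Take $B=J^{1/2}U$. Since $\sum_iZ_ia_i^T=U$,
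$$\operatorname{tr}(JG)=\sum_i\langle J^{1/2}Z_i,Ba_i\rangle\le\max_i\|J^{1/2}Z_i\|\sqrt{2\pi\operatorname{tr}(JG)}.\qquad\square$$

### 6.6. Proof of Theorem 5

In each part we bound the probability that one row meets a condition of Theorem 4, and then take a union bound over rows.

1. Since $\bar\rho\le(\lambda-1)/(K-1)$, the rarer symbol must occur at least $p_*K-O(1)$ times in some row. Apply the Chernoff bound.

2. Assume $r\ge2$. Let $J$ project onto an $(r-1)$-dimensional subspace that is orthogonal to $\mathbf 1$ and lies in the span of the top $r$ eigenvectors. Some row must have $z^TJz\ge\lambda(r-1)/(2\pi)$. But $z^TJz=(z-p\mathbf 1)^TJ(z-p\mathbf 1)$ has mean $pq(r-1)$. The Hanson–Wright inequality bounds the probability by $2e^{-c(r-1)}$.

3. For uniform signs $\chi=2z-\mathbf 1$ and $0\preceq J\prec I$,
$$Ee^{\chi^TJ\chi/2}=E\prod_k\cosh\big((J^{1/2}g)_k\big)\le\det(I-J)^{-1/2}.\tag{10}$$
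Let $(t_j,e_j)$ be the eigenpairs of the compression of $2G/\pi$ to $\mathbf 1^\perp$, in decreasing order. Interlacing gives $t_j\ge2\lambda_{j+1}/\pi$. Take $J=\sum_j(1-1/t_j)_+e_je_j^T$. Some row must have $\chi^TJ\chi\ge\sum_j(t_j-1)_+$. By (10) and Markov's inequality, a given row does so with probability at most $\exp(-\sum_j\psi(t_j))$. □

### 6.7. Proof of Theorem 6

The lower bounds follow from Theorem 5. For the upper bounds, we construct a row law under which recovery is easy, and then find rows with that law inside the sample.

Fix $p'\in(p_*,1-p_*)$, put $\omega=p'(1-p')$, and fix $1<\lambda<2\pi\omega$. Let
$$\chi=(z-p'\mathbf 1)/\sqrt\omega,\qquad\Sigma=(G/\lambda-I)_+,\qquad T=I+\Sigma,$$
where functions of $G$ act on its eigenvalues. Let $\Lambda$ be the log moment generating function of $\chi_1$ under Bernoulli$(p')$. Define a law $\nu$ in two stages. First draw $h\sim N(0,\Sigma)$. Then draw $z$ with density
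$$\exp\Big(\langle h,\chi\rangle-\sum_k\Lambda(h_k)\Big)\tag{11}$$
relative to Bernoulli$(p')^K$. Since $\Sigma\preceq C(G-I)^2$, we have $\Sigma_{kk}\le C\mu^2$. Thus $P(\|h\|_\infty>\epsilon)$ decays faster than any power of $K$, for each fixed $\epsilon>0$.

**Lemma 5.** *For large $K$, some number $N_0=O(K\log K)$ of independent rows from $\nu$ gives exactness with probability at least $0.8$.*

*Proof.* We have $\Lambda'(0)=0$ and $\Lambda''(0)=1$, and both $\Lambda''$ and $\Lambda'''$ are bounded. Given $h$, the $\chi_k$ are independent, with means $\Lambda'(h_k)$ and variances $\Lambda''(h_k)$. By Hoeffding's lemma and Gaussian concentration, $\chi-E\chi$ is $O(1)$-subgaussian.

The Poincaré inequality gives $\operatorname{Cov}(\Lambda'(h)-h)\preceq C\mu^2I$. Hence $T_\nu:=\operatorname{Cov}\chi$ equals $T+O(\mu)$ in operator norm. Define
$$a=U^TT_\nu^{-1}(\chi-E\chi)/\sqrt\omega.$$
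This field is $O(1)$-subgaussian and satisfies (P1).

If $|\varphi(t)|\le C|t-1|$, then $\varphi(G)^2\preceq C^2(G-I)^2$, so the rows of $\varphi(G)$ have norm at most $C\mu$. This applies to $T^{-1}-I$, to $T^{-1/2}-I$, and to $GT^{-1}-I=\min(G,\lambda)-I$. So every coordinate of $Ua-\chi/\sqrt\omega$ is $O(\mu)$-subgaussian. This gives (P2) with $\delta\le2Ke^{-c/\mu^2}=o(K^{-2})$.

For (P3), use common uniform variables to couple $\chi$ with an untilted vector $\chi'$ that is independent of $h$. Given $h$, the coordinates of $\chi-\chi'-\Lambda'(h)$ are independent and centered, with variances at most $C|h_k|$. Thus, for unit $v$, the variable $\langle a,v\rangle$ is within $O(\sqrt\mu)$ in $L^2$ of
$$S=\langle x,\chi'+h\rangle/\sqrt\omega,\qquad x=T^{-1}Uv.$$
Put $V=T^{-1/2}U$. Then $\omega ES^2=\|Vv\|^2$ and $VV^T=\min(G,\lambda)$. The vectors $x$, $Vv$ and $Uv$ differ by $O(\mu)$ in each coordinate. For large $K$, Lemmas 3 and 4, used with $p'$ and $\rho/2$, now give (P3). Apply Lemma 2. □

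Let $Q$ be the true row law. Suppose a measure $\nu'\le\nu$ has mass at least $1-K^{-2}$ and satisfies $\nu'\le e^\ell Q$, with $\ell\ge0$. Accept each row $z$ with probability $e^{-\ell}\nu'(z)/Q(z)$. The accepted rows are independent, and their law is within $K^{-2}$ of $\nu$ in total variation. Among $\lceil4N_0e^\ell\rceil$ rows, at least $N_0$ are accepted with probability $1-o(1)$. Lemma 5 and Theorem 1 then give
$$\log N^*\le\ell+O(\log K).\tag{12}$$

**Part 1.** Let $\nu'$ be the part of $\nu$ on which $\|h\|_\infty\le\epsilon$ and $|\sum_kz_k-p'K|\le C\epsilon K$. By Hoeffding's inequality it has the required mass. On this event, (11) is at most $e^{O(\epsilon K)}$. The likelihood ratio of Bernoulli$(p')^K$ to $Q$ is at most $\exp(K\,\mathrm{KL}(p'\|p)+O(\epsilon K))$. Apply (12), let $\epsilon\to0$, and then let $p'$ tend to the endpoint of $(p_*,1-p_*)$ nearest $p$.

**Part 2.** Take $p'=1/2$ and $3/2<\lambda<\pi/2$, so that $\Lambda=\log\cosh$. The rank $r$ of $\Sigma$ is at most $4\|G-I\|_F^2$.

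Fix a small $\alpha>0$. Let $F$ be the density, relative to $Q$, of the part of $\nu$ on which $\|h\|_\infty\le\alpha^2$. There $\Lambda(h_k)\ge(1-\alpha^2)h_k^2/2$. Gaussian integration gives
$$F\le\det(B)^{-1/2}\exp\big(\tfrac12\chi^T\Sigma B^{-1}\chi\big),\qquad B=I+(1-\alpha^2)\Sigma.$$
Apply (10), and sum over the nonzero eigenvalues $\sigma$ of $\Sigma$:
$$\frac1\alpha\log E_QF^{1+\alpha}\le\sum_\sigma\Big[-\frac12\log\big(1+(1-\alpha^2)\sigma\big)-\frac1{2\alpha}\log\big(1-(\alpha+\alpha^2)\sigma\big)\Big]\le\sum_j\psi(\lambda_j/\lambda)+C\alpha r.$$
Here $C$ depends only on the bound on $\|G\|$. Let $\ell$ be the right side plus $(3/\alpha)\log K$. Then
$$E_Q[F1\{F>e^\ell\}]\le e^{-\alpha\ell}E_QF^{1+\alpha}\le K^{-3}.$$
So (12) applies to $\nu'=F1\{F\le e^\ell\}\,Q$. Finally,
$$\sum_j\psi(\lambda_j/\lambda)\le\sum_j\psi(2\lambda_j/\pi)+C(\pi/2-\lambda)r.$$
Choosing $\alpha$ and $\pi/2-\lambda$ small in terms of $\epsilon$ completes the proof. □
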